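# The Price of Monotonicity in Auction Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for gradient-based bidders, and for first-order auction design, commonly assume that the bidding game is monotone. We determine how much revenue this assumption costs when the seller may choose any smooth mechanism with any convex bid spaces. Consider $N$ independent additive bidders, and let $W$ bound the ratio of optimal welfare to optimal revenue. The worst-case loss is a factor
$$(1+o(1))\min\{N,\ \ln W/\ln\ln W\}$$
as $W\to\infty$, provided $N\le\exp(W^{o(1)})$. In particular, there are i.i.d. single-item instances in which no monotone mechanism does noticeably better than serving one bidder. The matching auction is strongly monotone, has a polynomial condition number, and handles any number of items with arbitrary correlation across items. With logarithmic supply it is nearly optimal. We also show that monotone pay-your-bid auctions can lose a factor $\Omega(\sqrt N)$ when $W=2$, and that monotone mechanisms cannot approach the optimal revenue even for two uniform bidders.

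## 1 Introduction

A game is monotone if its players' cost gradients together form a monotone operator [16]. Strong monotonicity makes the equilibrium unique and, with smoothness, makes gradient play converge linearly. Ho, Niu, Vitercik and Wang [11] use it to obtain a fully first-order method for optimizing a non-truthful auction through its equilibrium. Their convergence theorem assumes a strongly monotone bidding game. Their experiments rely on a local version of the assumption, and ask whether learned pay-your-bid auctions can approach the revenue of truthful benchmarks.

This raises the question of whether the assumption and the goal are compatible. First-price and second-price auctions are known not to be monotone [6]. A designer, however, can change the allocation rule, add penalties to the payments, or invent a bidding language of any dimension. The revelation principle does not describe what these changes can achieve, because passing to a direct mechanism does not preserve monotonicity. We call the worst-case ratio between the optimal revenue and the best revenue of a monotone mechanism the *price of monotonicity*.

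**Main contributions.** We prove three groups of results. **First**, we give lower bounds that apply to all smooth mechanisms. The price of monotonicity with $N$ bidders is exactly $N$, so in the worst case competition is worth nothing. A gap remains for every i.i.d. prior on $[0,1]$ with a positive continuous density and a strictly increasing virtual value. **Second**, we convert any Bayesian incentive compatible multi-item auction into a strongly monotone one. The loss of this conversion matches the lower bound as a function of the welfare-to-revenue ratio, including the leading constant, and it vanishes when each item has logarithmically many copies. **Lastly**, we show that the pay-your-bid format of [11] is far more costly. When welfare is at most twice the optimal revenue, general monotone mechanisms lose a factor $O(\log\log N/\log\log\log N)$, while monotone pay-your-bid auctions can lose $\Omega(\sqrt N)$.

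## 2 Related Works

**Monotonicity in Bayesian Games.** Ui [19] extends Rosen's uniqueness theorem to Bayesian games through variational inequalities. Related conditions have been verified for contests [8] and for a model of competitive resource acquisition [12]. Closest to our lower bounds, Bichler et al. [6] prove that first-price and second-price auctions violate monotonicity and several of its relaxations. Bichler, Hierhager and Höhener [5] show that symmetric gradient play converges in first-price auctions nonetheless. Each of these papers studies a given class of games. We know of no earlier bound on the best revenue over all monotone mechanisms.

**Designing Mechanisms for Learning Agents.** Sandholm [18] uses congestion prices to create a potential game. Mathevet [14] modifies transfers to make a Bayesian mechanism supermodular without changing its allocation. Healy and Mathevet [10] construct contractive mechanisms for Walrasian and Lindahl allocations. Our results show that monotonicity cannot be obtained through transfers alone, since it restricts the allocation itself.

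**Approximately Optimal Auctions.** Our construction uses several known tools: the ex-ante relaxation of supply [1, 7], discounting a menu to protect its revenue from perturbations [3, 17], sharing by marginal contribution [13], and the strong convexity of entropy in the $\ell_1$ norm [4]. The new step is a surcharge that enforces global monotonicity while being negligible at equilibrium. Our notion of monotonicity is unrelated to monotonicity of payments in values [2].

## 3 Auction Design under a Monotonicity Constraint

There are $N\ge2$ additive bidders and $J$ items. Each item has $k$ copies, and a bidder receives at most one copy. Unless stated otherwise, $k=1$. The types $t_i\sim F_i$ are independent across bidders and have compact supports $\mathcal T_i\subset\mathbb R^J_+$. Let $\bar t$ be the largest Euclidean norm of a type.

A *mechanism* consists of convex bid sets $\mathcal A_i\subseteq\mathbb R^{d_i}$ of arbitrary dimensions, and continuously differentiable rules $\rho_i(a)\in[0,1]^J$ and $P_i(a)\in\mathbb R$ with $\sum_i\rho_{ij}(a)\le k$. It may depend on the priors. The cost of bidder $i$ is
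$$\ell_i(a,t_i):=P_i(a)-t_i\cdot\rho_i(a).$$
A strategy $\beta_i$ is a measurable map from $\mathcal T_i$ to a compact subset of $\mathcal A_i$. The ex-ante cost is $g_i(\beta):=\mathbb E\,\ell_i(\beta(t),t_i)$. Profiles carry the inner product $\langle\beta,\beta'\rangle=\sum_i\mathbb E[\beta_i(t_i)\cdot\beta_i'(t_i)]$.

**Definition 3.1 (Monotone mechanism).** The gradient operator is $V_i(\beta)(t_i):=\mathbb E_{t_{\neg i}}\nabla_{a_i}\ell_i(\beta(t),t_i)$. A mechanism is *$\mu$-strongly monotone* if
$$\langle V(\beta')-V(\beta),\beta'-\beta\rangle\ge\mu\|\beta'-\beta\|^2\qquad\text{for all }\beta,\beta'.$$
It is *monotone* if this holds with $\mu=0$.

For finite type spaces, this is the condition of [11] with one bid parameter per type.

An *equilibrium* is a Nash equilibrium of $(g_i)$ in which almost every type has nonnegative interim utility. The latter is automatic if each bidder has a bid that is never charged. We use three benchmarks:

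- $\mathrm{MON}$ is the supremum of revenue over monotone mechanisms and their equilibria.
- $\mathrm{OPT}>0$ is the supremum of revenue over all Bayesian incentive compatible (BIC), interim individually rational mechanisms.
- $\mathrm{SW}\ge\mathrm{OPT}$ is the optimal expected welfare.

**Definition 3.2 (Price of monotonicity).** $\mathrm{PoM}(N,W)$ is the supremum of $\mathrm{OPT}/\mathrm{MON}$ over instances with $N$ bidders, any number of items, and $\mathrm{SW}\le W\cdot\mathrm{OPT}$.

Write $\mathcal L(x):=\ln x/\ln\ln x$.

**Theorem 3.3 (Main theorem).** *As $W\to\infty$, uniformly in $N\ge2$,*
$$(1-o(1))\min\{N,\mathcal L(W)\}\ \le\ \mathrm{PoM}(N,W)\ \le\ \min\{N,(1+o(1))\mathcal L(W\ln N)\}.$$
*In particular $\sup_W\mathrm{PoM}(N,W)=N$, and the bounds are asymptotically equal whenever $\ln N\le W^{o(1)}$.*

## 4 Auctions with Arbitrary Payment Rules

### 4.1 A lower bound for all mechanisms

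**Theorem 4.1.** *For every $N\ge2$ and $0<\epsilon\le1/8$, there is a single-item instance with i.i.d. finitely supported values such that*
$$\mathrm{OPT}\ge(1-12\epsilon)N\cdot\mathrm{MON}\qquad\text{and}\qquad \mathrm{SW}\le(2N/\epsilon^2)^{N+2}\,\mathrm{OPT}.$$

*Proof sketch.* Almost all revenue comes from a rare value $1$. We add a tail of higher values that has a large mean but yields almost no revenue. For each bidder, join the equilibrium bids of a low type and of type $1$ by a segment. The equilibrium conditions bound the increments of the gradient operator along the edges of the resulting cube, and monotonicity carries this bound into the interior.

We then let the tail types move in place of an equal mass of zero types. This leaves all bid distributions unchanged, and adds the marginal allocation times the tail's mean to the operator. Hence a bidder's marginal allocation can barely fall when all opponents raise their bids. Feasibility then forces the marginal allocations to sum to at most $1+O(\epsilon)$. Appendix B gives the full proof. ∎

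### 4.2 A matching strongly monotone auction

Each bidder submits requests $a_i\in[0,1]^J$. Requests are served at a nearly constant rate $r$ until the total request $S_j:=\sum_i a_{ij}$ approaches a threshold $K$. Beyond it, the item is rationed and a surcharge takes effect.

Fix $K\ge k$ and $\theta>0$, and let $\sigma(z):=1/(1+e^{-z})$. Define
$$r:=\frac{k}{K+1/\theta},\qquad G(S):=r\int_0^S\big(1-\sigma(\theta(u-K))\big)\,du,$$
$$\gamma:=\frac1{K\ln(1+N)},\qquad \phi(v):=\gamma\int_0^v\ln(1+Nu)\,du,$$
$$\Phi(v_1,\dots,v_N):=\ln\Big(1+\exp\Big(\theta\sum_i\big(v_i+\phi(v_i)\big)-\theta K\Big)\Big).$$
Let $M_j:=\mathbb E\max_i t_{ij}$ and $\Lambda_j:=6ke^{2\theta}M_j/\gamma$.

**Definition 4.2 (Surcharge auction).** Given $\mu>0$ and smooth convex tariffs $\pi_i:[0,1]^J\to\mathbb R_+$ with $\pi_i(0)=0$, set
$$\rho_{ij}(a)=G(S_j)-G(S_j-a_{ij}),$$
$$P_i(a)=\pi_i(a_i)+\frac\mu2\|a_i\|^2+\sum_j\Lambda_j\big[\Phi(a_{ij},a_{\neg i,j})-\Phi(0,a_{\neg i,j})\big].$$

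The allocation is feasible. Indeed $0\le\rho_{ij}\le ra_{ij}\le 1$, and concavity of $G$ gives $\sum_i\rho_{ij}\le G(S_j)\le r(K+1/\theta)=k$. Payments are nonnegative, and the bid $0$ is never charged.

**Theorem 4.3.** *Suppose $\mathrm{SW}\le W\cdot\mathrm{OPT}$. There is a strongly monotone surcharge auction whose unique equilibrium has revenue at least*

*(a) $\mathrm{OPT}/\big((1+o(1))\mathcal L(W\ln N)\big)$ if $k=1$, where $o(1)\to0$ as $W\ln N\to\infty$;*

*(b) $(1-\epsilon)\mathrm{OPT}$ if $0<\epsilon<1$ and $k\ge c\,\epsilon^{-2}\ln(2W\ln N/\epsilon)$, for an absolute constant $c$.*

*Its operator is $C$-Lipschitz, with $C/\mu$ bounded by a polynomial in $N,J,k,W,\bar t/\mathrm{OPT}$ and, in (b), $1/\epsilon$. Moreover, every instance satisfies $\mathrm{MON}\ge\mathrm{OPT}/N$.*

*Proof sketch.* Values couple the bidders' gradients only through $G''$, and the Hessian of the surcharge dominates this coupling at every strategy profile. For the tariffs we take a discounted menu of a nearly optimal BIC auction, plus item prices that keep $\mathbb E S_j\le k$ at equilibrium. When $k=1$ and $\theta=\ln K$, the expected surcharge is at most $K^{-K}e^{O(K)}\,\mathrm{SW}\ln N$. This is negligible once $K\approx\mathcal L(W\ln N)$. The revenue is then about $r\cdot\mathrm{OPT}\approx\mathrm{OPT}/K$. Appendix C gives the full proof. ∎

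By the standard contraction estimate [9], projected gradient play with step size $\mu/C^2$ shrinks the distance to equilibrium by a factor $\sqrt{1-\mu^2/C^2}$ per round. This holds from every starting profile and requires no symmetry among bidders.

*Proof of Theorem 3.3.* The upper bound is Theorem 4.3. For the lower bound, let $\epsilon=1/\ln\ln W$, and let $n$ be the largest integer at most $N$ with $(2n/\epsilon^2)^{n+2}\le W$. For $n\le\ln W$ we have $\ln(2n/\epsilon^2)\le(1+o(1))\ln\ln W$, so $n\ge(1-o(1))\min\{N,\mathcal L(W)\}$.

Take the $n$-bidder instance of Theorem 4.1 and add $N-n$ bidders of value zero. In any equilibrium their expected payments are at most zero. Fixing their bids leaves a monotone mechanism for the other $n$ bidders, so Theorem 4.1 applies. ∎

### 4.3 Regular priors

The hard prior above has a heavy tail. A gap persists without one, for example with the two uniform bidders in the first experiment of [11].

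**Theorem 4.4.** *Consider one item and $N\ge2$ i.i.d. bidders whose prior on $[0,1]$ has a positive continuous density and a strictly increasing virtual value. Then $\mathrm{MON}<\mathrm{OPT}$.*

*Proof sketch.* Place a grid on the types of two bidders, and sum the absolute mixed differences of the equilibrium allocation along the diagonal. In a monotone mechanism, this sum is bounded by a constant depending only on the prior. In the optimal auction, it grows linearly with the number of grid points. Appendix D gives the full proof. ∎

Since $\mathrm{MON}$ is a supremum, no sequence of smoothings or enlargements of the bid space closes this gap.

## 5 Pay-Your-Bid Auctions

A single-item mechanism is *pay-your-bid* if each $\mathcal A_i\subseteq\mathbb R_+$ is an interval and $P_i(a)=a_i\rho_i(a)$. The allocation rule is arbitrary. This includes bidder-specific minimum bids, and the softmax rules of [11] with smooth networks of any size.

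**Theorem 5.1.** *For every $N\ge2$ there is an i.i.d. single-item instance with $\mathrm{SW}\le2\,\mathrm{OPT}$ in which every equilibrium of every monotone pay-your-bid auction has revenue $O(\mathrm{OPT}/\sqrt N)$.*

*Proof sketch.* Suppose the values $t$ and $2t$ each have probability $q$, and the value $0$ has probability at least $1/2$. Then the total revenue from type $t$ is $O(t\sqrt q)$, however many bidders there are. We sum this bound over a geometric sequence of values. Appendix E gives the full proof. ∎

On the same instance, Theorem 4.3(a) loses only a factor $O(\log\log N/\log\log\log N)$.

## 6 Conclusion

Global monotonicity can cost all the revenue that competition provides. With suitable payments, however, the cost grows very slowly with the welfare-to-revenue ratio, and modest supply removes it. Under the pay-your-bid rule the cost can be polynomial even when that ratio is constant.

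Our lower bounds concern Definition 3.1. They do not cover local monotonicity, type-dependent rescaling of costs, or monotonicity in the weights of a nonlinear strategy network. They also do not imply that learning fails in non-monotone auctions. The surcharge auction is individually rational at the interim stage but need not be so ex post. We leave open whether the term $\ln N$ in Theorem 3.3 can be removed, and whether Theorem 5.1 is tight.

# Appendix

## A Auxiliary Lemmas

An overbar on a function of bids denotes its expectation over the opponents' equilibrium bids. In an equilibrium, almost every type minimizes its interim cost.

**Lemma A.1 (Convexity).** *In a monotone mechanism, $\ell_i(\cdot,b,t)$ is convex for all opponents' bids $b$ and all $t$ in the convex hull of $\mathcal T_i$.*

*Proof.* Let the opponents bid $b$ regardless of their types. Move the types of bidder $i$ in a small ball around $t\in\mathcal T_i$ from $a$ to $a'$, and keep the other types fixed. Apply monotonicity, divide by the probability of the ball, and shrink the ball. This shows that $\nabla_{a_i}\ell_i(\cdot,b,t)$ is monotone. The cost is affine in $t$, so convexity extends to the convex hull. ∎

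**Lemma A.2 (Edges control the interior).** *Let $T:[0,1]^N\to\mathbb R^N$ be monotone. Suppose $T_l(v+e_l)-T_l(v)\le\kappa_l$ for every $l$ and every vertex $v$ with $v_l=0$. Then for every vertex $v$ and every $z\in[\epsilon,1-\epsilon]^N$,*
$$\langle T(v)-T(z),v-z\rangle\le\tfrac14\epsilon^{-N}\sum_l\kappa_l.$$

*Proof.* Let $w$ be a random vertex with independent coordinates and mean $z$. Then
$$\mathbb E\langle T(w)-T(z),w-z\rangle=\sum_l z_l(1-z_l)\,\mathbb E\big[T_l(1,w_{\neg l})-T_l(0,w_{\neg l})\big]\le\tfrac14\sum_l\kappa_l.$$
The integrand on the left is nonnegative, and $\Pr[w=v]\ge\epsilon^N$. ∎

## B Proof of Theorem 4.1

**The instance.** Set $q=\epsilon/N$, $\tau=\epsilon q/N$, $m_0=(2N/\epsilon^2)^{N+1}$ and $L=\lceil m_0/\tau\rceil$. Each value has the following distribution.

| Value | $0$ | $\tau$ | $1$ | $2^n$, for $1\le n\le L$ |
|---|---|---|---|---|
| Probability | $q$ | $1-2q$ | $q-\tau(1-2^{-L})$ | $\tau2^{-n}$ |

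Type $1$ has probability at least $q/2$. Call the types $t\ge1$ *high*. They have total probability $q$, the same as type $0$. The quantity $m:=\mathbb E[t\,\mathbf 1\{t\ge1\}]$ lies in $[m_0,m_0+\tau+q]$.

Posting the price $1$ gives $\mathrm{OPT}\ge1-(1-q)^N\ge Nq(1-\epsilon/2)\ge\epsilon/2$. Also $\mathrm{SW}\le N(\tau+m)\le2Nm_0$. Hence $\mathrm{SW}/\mathrm{OPT}\le4Nm_0/\epsilon\le(2N/\epsilon^2)^{N+2}$.

**Step 1: consequences of equilibrium.** Fix a monotone mechanism and an equilibrium $\beta^*$. For $s\in[0,1]$ let
$$a_i(s):=(1-s)\beta_i^*(\tau)+s\beta^*_i(1).$$
For opponents' bids $b$, write $\dot P_i(s,b)$ and $\dot\rho_i(s,b)$ for the derivatives in $s$ of $P_i(a_i(s),b)$ and $\rho_i(a_i(s),b)$. Define
$$x_i:=\overline{\dot\rho_i}(1),\qquad x:=\sum_ix_i,\qquad \kappa_i^t(b):=\big[\dot P_i(s,b)-t\dot\rho_i(s,b)\big]_{s=0}^{s=1}.$$
By Lemma A.1, $\kappa_i^t(b)\ge0$ for $t\in\{0,\tau,1\}$.

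The first-order conditions of types $\tau$ and $1$ are $\overline{\dot P_i}(0)-\tau\overline{\dot\rho_i}(0)\ge0$ and $\overline{\dot P_i}(1)\le x_i$. They give $\bar\kappa_i^\tau\le(1-\tau)x_i$. Since $\kappa_i^\tau=(1-\tau)\kappa^0_i+\tau\kappa_i^1$, we obtain
$$0\le\bar\kappa_i^\tau\le x_i,\qquad 0\le\bar\kappa_i^0\le x_i. \tag{1}$$

Next we bound the revenue. Types $0$ and $\tau$ pay at most $\tau$. The payment $P_i$ is the cost of type $0$, so it is convex in the bidder's own bid. Type $1$ therefore pays at most $\tau+\overline{\dot P_i}(1)\le\tau+x_i$.

Let $y_n$ be the interim allocation of type $2^n$ for $n\ge1$, and put $y_0=0$. Incentive compatibility and individual rationality imply that $y_n$ is nondecreasing and that type $2^n$ pays at most $\sum_{u=1}^n2^u(y_u-y_{u-1})$. These types therefore contribute at most $2\tau y_L\le2\tau$ per bidder. In total,
$$\text{revenue}\le qx+3N\tau=q(x+3\epsilon). \tag{2}$$

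**Step 2: two operators on the cube.** Fix a bidder $i$. For $z\in[0,1]^N$ define a profile $\beta^z$ as follows.

- For $l\ne i$, type $\tau$ bids $a_l(z_l)$, and the other types bid as in $\beta^*$.
- For bidder $i$, type $\tau$ bids $a_i(0)$, type $0$ bids $a_i(z_i)$, and the high types bid $a_i(1)$.

Let $\hat\beta^z$ be the same profile with the bids of bidder $i$'s type $0$ and high types exchanged. The two profiles induce the same distribution of bids. Write $\mathbb E_z$ for expectation under it, and define
$$T_i(z):=q\,\mathbb E_z\dot P_i(z_i,b),\qquad R(z):=\mathbb E_z\dot\rho_i(z_i,b),$$
$$T_l(z):=(1-2q)\,\mathbb E_z\big[\dot P_l(z_l,b)-\tau\dot\rho_l(z_l,b)\big]\quad(l\ne i).$$
In each expression, $b$ denotes the bids of the opponents of the bidder concerned.

Monotonicity applied to $\beta^z,\beta^{z'}$ says that $T$ is monotone. Applied to $\hat\beta^z,\hat\beta^{z'}$, it says that $T-mRe_i$ is monotone. At $z=e_i$ the opponents of $i$ play their equilibrium strategies, so $R(e_i)=x_i$.

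**Step 3: marginal allocations barely fall.** When $z$ is a vertex, the only bids of a bidder $l$ that can be more likely than in equilibrium are $a_l(0)$ and $a_l(1)$. Each has equilibrium probability at least $q/2$. So the joint distribution of any $N-1$ bids has density at most $D:=(2/q)^{N-1}$ relative to equilibrium.

The increment of $T_l$ along an edge in direction $l\neq i$ is $(1-2q)\mathbb E_z\kappa_l^\tau$. The increment of $T_i$ along an edge in direction $i$ is $q\mathbb E_z\kappa_i^0$. The integrands are nonnegative, so by (1) the increments in each direction $l$ are at most $Dx_l$.

Let $z\in[\epsilon,1-\epsilon]^N$. Monotonicity of $T-mRe_i$ and Lemma A.2 give
$$m(1-z_i)\big(x_i-R(z)\big)\le\langle T(e_i)-T(z),e_i-z\rangle\le\tfrac14\epsilon^{-N}Dx.$$
Since $D=(2N/\epsilon)^{N-1}$ and $m\ge m_0$,
$$R(z)\ge x_i-\frac{Dx}{4m\epsilon^{N+1}}\ge x_i-\frac{\epsilon x}{N}. \tag{3}$$

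**Step 4: feasibility.** Let $\beta^\circ$ be the profile in which type $\tau$ of every bidder $l$ bids $a_l(1-\epsilon)$ and all other types bid as in $\beta^*$. In (3), set $z_l=1-\epsilon$ for $l\ne i$ and integrate over $z_i\in[\epsilon,1-\epsilon]$. Allocations are nonnegative, so under $\beta^\circ$ type $\tau$ of bidder $i$ wins with probability at least $(1-2\epsilon)(x_i-\epsilon x/N)$.

This holds for every $i$, and there is one item. Therefore
$$(1-2q)(1-2\epsilon)(1-\epsilon)\,x\le1.$$
As $2q\le\epsilon\le1/8$, we get $x\le1/(1-4\epsilon)\le1+8\epsilon$. By (2), $\mathrm{MON}\le q(1+11\epsilon)$. Together with $\mathrm{OPT}\ge Nq(1-\epsilon/2)$, this proves the theorem. ∎

## C Proof of Theorem 4.3

### C.1 Strong monotonicity

**Lemma C.1.** *Every surcharge auction is $\mu$-strongly monotone.*

*Proof.* It suffices to show that $\langle DV(\beta)h,h\rangle\ge\mu\|h\|^2$ for every profile $\beta$ and bounded direction $h$, and then to integrate along a segment. The tariffs contribute a nonnegative amount, and the quadratic terms contribute $\mu\|h\|^2$. The remaining terms split over items. Fix an item and drop its index.

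Write $a_i=\beta_i(t_i)$, $h_i=h_i(t_i)$, $S=\sum_i a_i$, $H=\sum_ih_i$ and $\|h\|_1=\sum_i|h_i|$. Let $\omega:=-G''>0$. Since $\partial\rho_i/\partial a_i=G'(S)$, the item contributes
$$\mathbb E\Big[\omega(S)\sum_it_ih_iH\Big]+\Lambda\,\mathbb E\big[h^\top\nabla^2\Phi(a)h\big]. \tag{4}$$
Put $Q:=\mathbb E[\omega(S)\|h\|_1^2]$. We show that the second term is at least $3e^{2\theta}MQ$ and the first is at least $-3e^{2\theta}MQ$. If $M=0$ both terms vanish, so assume $M>0$.

*The surcharge term.* With $z=\theta(S-K)$ we have $\omega(S)=r\theta\sigma(z)(1-\sigma(z))$. From $1-\sigma(z)\le\min\{1,e^{-z}\}$ we get
$$r(S+1)(1-\sigma(z))\le r(K+1+1/\theta)\le2k.$$
Thus $\omega(S)\le2k\theta\sigma(z)/(S+1)$.

Discard the positive semidefinite rank-one part of $\nabla^2\Phi$. Using $\phi\ge0$, $\phi''(v)=\gamma/(v+1/N)$ and Cauchy–Schwarz,
$$h^\top\nabla^2\Phi(a)h\ge\theta\sigma(z)\sum_i\frac{\gamma h_i^2}{a_i+1/N}\ge\frac{\theta\gamma\sigma(z)}{S+1}\|h\|_1^2\ge\frac\gamma{2k}\,\omega(S)\|h\|_1^2.$$
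Multiplying by $\Lambda=6ke^{2\theta}M/\gamma$ gives the claim.

*The value term.* Bidders with $t_i\le2M$ contribute at least $-2MQ$ in total. For the others, let $m_i:=\mathbb E[t_i\mathbf 1\{t_i>2M\}]$. By independence and Markov's inequality,
$$M\ge\sum_im_i\Pr\Big[\max_{l\ne i}t_l\le2M\Big]\ge\tfrac12\sum_im_i.$$

Let $S_{\neg i}=S-a_i$ and $H_{\neg i}=H-h_i$. Then $h_iH\ge-H_{\neg i}^2/4$. Since $|(\ln\omega)'|\le\theta$, the values $\omega(S)$ and $\omega(S_{\neg i})$ differ by a factor of at most $e^\theta$. The pair $(S_{\neg i},H_{\neg i})$ is independent of bidder $i$'s type, so
$$\mathbb E\big[\mathbf 1\{t_i>2M\}\,t_i\,\omega(S)h_iH\big]\ge-\tfrac14e^\theta m_i\,\mathbb E\big[\omega(S_{\neg i})H_{\neg i}^2\big]\ge-\tfrac14e^{2\theta}m_iQ.$$
The first term of (4) is therefore at least $-(2+e^{2\theta}/2)MQ\ge-3e^{2\theta}MQ$. ∎

### C.2 Revenue

Put $\theta':=\theta(1+1/K)\le2\theta$ and
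$$\Delta:=13\,kK(1+\theta K)\ln(1+N)\exp\big(4\theta+k(e^{\theta'}-1)-\theta K\big).$$

**Lemma C.2.** *Let $0<\eta<1/5$ and suppose $\Delta W\le\eta^2$. Then for $\mu=2r\eta^2\mathrm{OPT}/(kJ)$ and suitable tariffs, the surcharge auction has a unique equilibrium, with revenue at least $r(1-5\eta)\mathrm{OPT}$.*

*Proof.* **The menu.** Take a BIC, interim individually rational mechanism with revenue at least $(1-\eta)\mathrm{OPT}$. Let $X_i$, $\Pi_i$ and $U_i(t)=t\cdot X_i(t)-\Pi_i(t)$ be its interim allocation, payment and utility. We may assume $\Pi_i\ge0$. Indeed, BIC gives $U_i\ge-\inf\Pi_i$, so if this infimum is negative we may raise all of bidder $i$'s payments by its absolute value.

On $\mathbb R^J$ define
$$c_i^0(a):=\max\Big\{0,\ \sup_{t\in\mathcal T_i}\big(t\cdot a-U_i(t)\big)\Big\}.$$
This function is convex, nondecreasing and $\bar t$-Lipschitz, and it vanishes at $0$. By BIC, $c_i^0(X_i(t))=\Pi_i(t)$.

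Let $\nu=\eta^2\mathrm{OPT}/(2N)$. Convolve $c_i^0$ with a Gaussian of standard deviation $\nu/(2\bar t\sqrt J)$ in each coordinate, and subtract the value of the result at $0$. We obtain a smooth, convex, nondecreasing function $c_i$ with $c_i(0)=0$ and $|c_i-c_i^0|\le\nu$. Thus, for all $t\in\mathcal T_i$ and all $a$,
$$t\cdot a-(1-\eta)c_i(a)\le U_i(t)+\eta c_i(a)+\nu, \tag{5}$$
$$t\cdot X_i(t)-(1-\eta)c_i(X_i(t))\ge U_i(t)+\eta\Pi_i(t)-\nu. \tag{6}$$

**Item prices.** Let $g_i^0$ and $V^0$ be the costs and operator of the surcharge auction with tariffs $r(1-\eta)c_i$. Let $\mathcal K$ be the set of profiles with $\sum_i\mathbb E\beta_{ij}\le k$ for all $j$. It is closed and convex, and it contains $X=(X_i)$.

The operator $V^0$ is Lipschitz and strongly monotone, so a small projected gradient step is a contraction of $\mathcal K$. Its fixed point $\beta^*$ minimizes $\langle V^0(\beta^*),\cdot\rangle$ over $\mathcal K$. The profile $0$ satisfies the $J$ constraints strictly. Hence there are Lagrange multipliers $\lambda\in\mathbb R_+^J$ such that $\beta^*$ minimizes $\langle V^0(\beta^*),\beta\rangle+\sum_i\lambda\cdot\mathbb E\beta_i$ over all profiles.

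We use the tariffs
$$\pi_i(a):=r(1-\eta)c_i(a)+\lambda\cdot a.$$
Then $\beta^*$ satisfies the first-order conditions of this auction. By Lemma C.1 it is the unique equilibrium. Each $g_i^0$ is convex in bidder $i$'s own strategy, and $X\in\mathcal K$, so
$$\sum_i\big[g_i^0(X_i,\beta^*_{\neg i})-g_i^0(\beta^*)\big]\ge\langle V^0(\beta^*),X-\beta^*\rangle\ge0. \tag{7}$$

**Rationing and surcharges are small.** Let
$$Z_{ij}:=\exp\Big(\theta'\Big(1+\sum_{l\ne i}\beta^*_{lj}(t_l)\Big)-\theta K\Big).$$
It is independent of $t_i$. The summands are independent, lie in $[0,1]$, and have total mean at most $k$. Therefore
$$\mathbb EZ_{ij}\le\xi:=\exp\big(2\theta+k(e^{\theta'}-1)-\theta K\big).$$

On $[0,1]$ we have $0\le\phi'\le1/K$. Also $\sigma(z)\le e^z$. So a request $u$ for item $j$ against $\beta^*_{\neg i}$ receives at least $ru(1-Z_{ij})$ and incurs a surcharge of at most $2\theta\Lambda_juZ_{ij}$.

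Sum the expected losses from rationing and surcharges over the unilateral deviations $X_i$. We have $\sum_i\mathbb E[t_i\cdot X_i]\le\mathrm{SW}$, $\sum_jM_j\le\mathrm{SW}$ and $\theta k=r(1+\theta K)$. The sum is therefore at most
$$r\xi\,\mathrm{SW}+2\theta k\xi\sum_j\Lambda_j\le r\Delta\,\mathrm{SW}\le r\eta^2\mathrm{OPT}.$$
The quadratic payments of these deviations total at most $\mu kJ/2=r\eta^2\mathrm{OPT}$.

**Conclusion.** By (6) and the last two estimates,
$$-\sum_ig_i^0(X_i,\beta^*_{\neg i})\ge r\sum_i\mathbb E[U_i+\eta\Pi_i-\nu]-2r\eta^2\mathrm{OPT}.$$
By (5) and $\rho_{ij}\le ra_{ij}$,
$$-\sum_ig_i^0(\beta^*)\le r\sum_i\mathbb E[U_i+\eta c_i(\beta_i^*)+\nu].$$
Combining these with (7) yields
$$\sum_i\mathbb Ec_i(\beta_i^*)\ge\sum_i\mathbb E\Pi_i-3\eta\,\mathrm{OPT}\ge(1-4\eta)\mathrm{OPT}.$$
All other parts of the payment are nonnegative. The revenue is thus at least $r(1-\eta)(1-4\eta)\mathrm{OPT}$. ∎

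### C.3 Choice of parameters

**Part (a).** Take $\theta=\ln K$ and $\eta=1/K$, with $K\ge10$. Then $e^{\theta'}=K^{1+1/K}\le2K$, so
$$\ln(\Delta W/\eta^2)\le\ln(W\ln N)-K\ln K+O(K).$$
The right side is negative for some $K=(1+o(1))\mathcal L(W\ln N)$. Lemma C.2 gives revenue at least $(1-5/K)\mathrm{OPT}/(K+1)$.

**Part (b).** Take $\eta=\epsilon/7$, $K=(1+\eta)k$ and $\theta=\eta/4$. From $e^{\theta'}-1\le\theta'+\theta'^2$ we get
$$k(e^{\theta'}-1)-\theta K\le-3k\eta^2/16+O(1).$$
Hence $\Delta=O(k^3e^{-3k\eta^2/16}\ln N)=O(\eta^{-6}e^{-k\eta^2/8}\ln N)$. For a large enough constant $c$, the hypothesis on $k$ gives both $\Delta W\le\eta^2$ and $k\ge4/\eta^2$. The latter implies $r\ge1-2\eta$. The revenue is at least $(1-7\eta)\mathrm{OPT}$.

**Condition number.** The Hessian of $c_i$ has norm $O(\bar t^2J/\nu)$. Also $|G''|\le\theta$, $\|\nabla^2\Phi\|=O(N(\theta+\theta^2))$, and $M_j\le\bar t$. The prices $\lambda$ only shift $V$ by a constant. These estimates bound the Lipschitz constant of $a\mapsto(\nabla_{a_i}\ell_i(a,t_i))_i$ uniformly in $t$. By Jensen's inequality they also bound that of $V$. With the parameters above, $C/\mu$ is polynomial as stated.

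**The factor $N$.** Choose a bidder $i$ with $\mathbb E\Pi_i\ge(1-\eta)\mathrm{OPT}/N$. Give this bidder $\rho_i(a)=a_i$ at the price $(1-\eta)c_i(a_i)+\frac\mu2\|a_i\|^2$. Every other bidder $l$ receives nothing and pays $\frac\mu2\|a_l\|^2$. The bidders do not interact, so the mechanism is strongly monotone.

Comparing bidder $i$'s best response with $X_i$ through (5) and (6) gives
$$\eta\,\mathbb Ec_i(\beta_i^*)\ge\eta\,\mathbb E\Pi_i-2\nu-\mu J/2.$$
Here $\nu,\mu>0$ can be chosen freely. Letting them tend to $0$, and then $\eta\to0$, proves $\mathrm{MON}\ge\mathrm{OPT}/N$. ∎

## D Proof of Theorem 4.4

Let $F$ be the prior and $f_0>0$ the minimum of its density. The virtual value is continuous and equals $1$ at $1$. Choose $d\in(0,1/3]$ such that it is positive on $I=[1-2d,1-d]$.

Fix a monotone mechanism and an equilibrium $\beta^*$. Averaging over the equilibrium bids of bidders $3,\dots,N$ leaves a monotone two-bidder mechanism. Let $Y(s,u)$ be bidder 1's equilibrium allocation in it when $(t_1,t_2)=(s,u)$.

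**Step 1: curvature bounds mixed differences.** Define
$$B_i(a,a';b,t):=\ell_i(a',b,t)-\ell_i(a,b,t)-\nabla_{a_i}\ell_i(a,b,t)\cdot(a'-a).$$
This is affine in $t$, and nonnegative for $t\in[0,1]$ by Lemma A.1. Put
$$Q_i(a,a';b):=\max_{t\in[0,1]}B_i(a,a';b,t)+\max_{t\in[0,1]}B_i(a',a;b,t).$$

Fix bids $a,a'$ of bidder 1 and $b,b'$ of bidder 2. Write $\square f=f(a,b)+f(a',b')-f(a',b)-f(a,b')$. Then
$$\big(\nabla_{a_1}\ell_1(a',b',t)-\nabla_{a_1}\ell_1(a,b,t)\big)\cdot(a'-a)=B_1(a,a';b,t)+B_1(a',a;b',t)+\square\ell_1(\cdot,t).$$
The same identity holds for bidder 2.

Let $E$ be the upper or the lower half of the types by probability. Compare two profiles:

- In the first, bidder 1 bids $a$ on $E$ and $a'$ off $E$, and bidder 2 bids $b$.
- In the second, bidder 1 bids $a'$ on $E$ and $a$ off $E$, and bidder 2 bids $b'$.

In the monotonicity inequality, the mixed differences enter with opposite signs on $E$ and off $E$. So $\square P_1$ and $\square\ell_2$ cancel in expectation. Let $\chi>0$ be half the difference between the conditional means of the two halves. The two choices of $E$ give
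$$2\chi|\square\rho_1|\le Q_1(a,a';b)+Q_1(a,a';b')+Q_2(b,b';a)+Q_2(b,b';a'). \tag{8}$$

**Step 2: incentives bound curvature.** A nonnegative affine function on $[0,1]$ is everywhere at most $1/d$ times its value at any point of $I$. Let $s<s'$ be types in $I$ that best respond, with bids $a,a'$. Let $X_i$ be the interim allocation.

The first-order condition of type $s$ gives $\bar B_i(a,a';s)\le\bar\ell_i(a',s)-\bar\ell_i(a,s)$, and similarly for $s'$. Adding the two inequalities,
$$\bar Q_i(a,a')\le(s'-s)\big(X_i(s')-X_i(s)\big)/d. \tag{9}$$

**Step 3: a random grid.** Split $I$ into $n$ intervals of equal length. Draw $s_l$ and $u_l$ uniformly from the $l$-th interval, all independently. Define
$$\mathcal V_n(Y):=\sum_{l=1}^{n-2}\mathbb E\big|Y(s_l,u_{l+1})+Y(s_{l+1},u_{l+2})-Y(s_{l+1},u_{l+1})-Y(s_l,u_{l+2})\big|.$$

Apply (8) to each summand. Each sampled type has density at most $n/(df_0)$ relative to $F$, and consecutive samples differ by at most $2d/n$. By (9), each of the four terms on the right of (8) has expectation at most $2/(df_0)$ times the expected increment of the corresponding $X_i$. These increments telescope to at most $1$. Hence
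$$\mathcal V_n(Y)\le\frac4{\chi df_0}\qquad\text{for every }n. \tag{10}$$

**Step 4: the optimal auction violates (10).** By Myerson's theorem [15], equilibrium revenue is at most the expected virtual value of the winner, and $\mathrm{OPT}$ is the expected maximum of zero and the virtual values. The maximizer is almost surely unique. So if equilibrium revenues of monotone mechanisms tend to $\mathrm{OPT}$, their allocations tend to the optimal allocation in $L^1$. On $I^2$, this means that $Y$ tends to
$$Y^*(s,u)=\mathbf 1\{s>u\}F(s)^{N-2}.$$

For fixed $n$, the functional $\mathcal V_n$ is continuous on $L^1(I^2)$. Thus $Y^*$ would satisfy (10) for every $n$. But in each summand only $Y^*(s_{l+1},u_{l+1})$ can be nonzero, and it is nonzero with probability $1/2$. Therefore $\mathcal V_n(Y^*)\ge(n-2)F(1-2d)^{N-2}/2$, a contradiction for large $n$. ∎

## E Proof of Theorem 5.1

**Lemma E.1 (Square-root law).** *Suppose the values are i.i.d. and finitely supported. Let the value $0$ have probability $p_0\ge1/2$, and let the values $t>0$ and $2t$ each have probability $q>0$. In any equilibrium of a monotone pay-your-bid auction, the total expected revenue from bidders of type $t$ is at most $34t\sqrt q$.*

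*Proof.* Rescale so that $t=1$, and note that $q\le1/4$. Let $o_i$ and $b_i$ be the equilibrium bids of types $0$ and $1$, and let $\Pi_i=\bar P_i(b_i)$. We need only consider bidders with $\Pi_i>0$. For them, individual rationality gives $0<b_i\le1$. Primes denote derivatives in the bidder's own bid.

**Shape of the allocation.** Fix any opponents' bids. By Lemma A.1, $P_i(a)=a\rho_i(a)$ is convex and $w_i(a):=(2-a)\rho_i(a)$ is concave. The function $(a-b_i)\rho_i(a)$ is also convex, and it vanishes at $b_i$. Its chord slope from $b_i$, which is $\rho_i(a)$, is therefore nondecreasing.

Individual rationality of type $0$ gives $o_i\bar\rho_i(o_i)=0$. It follows that $\delta_i:=b_i-o_i\in(0,1]$. Convexity and the first-order condition of type $1$ give $\Pi_i\le\delta_i\bar P_i'(b_i)\le\delta_i\bar\rho_i'(b_i)$. Since $w_i=2\rho_i-P_i$,
$$\delta_i\bar w_i'(b_i)\ge\Pi_i. \tag{11}$$

For $\alpha\in(0,1]$ let $z_i=o_i+\alpha\delta_i\le1$. At $z_i$ we have $\rho_i'\le w_i'+\rho_i$, because $w_i'=(2-z_i)\rho_i'-\rho_i$ and $\rho_i'\ge0$. Together with concavity of $w_i$ and $w_i(o_i)\ge0$, this gives, for any opponents' bids,
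$$\alpha\delta_iw_i'(z_i)\le2\rho_i(z_i),\qquad\alpha\delta_i\rho_i'(z_i)\le3\rho_i(z_i),\qquad\alpha\delta_iP_i'(z_i)\le(\alpha+3z_i)\rho_i(z_i). \tag{12}$$

We treat two groups of bidders separately. In each case we form a new profile in which type $0$ of every bidder in the group bids $z_i$. Let $y_i$ be the interim allocation of that bid in the new profile. Feasibility gives $p_0\sum y_i\le1$, so $\sum y_i\le2$. All sums below range over the group.

**Bidders with $o_i>\sqrt q$.** Here $\bar\rho_i(o_i)=0$. Concavity of $\bar w_i$ gives $2\delta_i\bar\rho_i'(o_i)\ge\bar w_i(b_i)\ge\Pi_i$. Therefore
$$\delta_i\bar P_i'(o_i)=\delta_io_i\bar\rho_i'(o_i)\ge\sqrt q\,\Pi_i/2.$$
Take $\alpha=1$. Compare the equilibrium with the profile in which type $0$ of these bidders moves to $b_i$. Monotonicity and (12) give $\sum\sqrt q\,\Pi_i/2\le4\sum y_i\le8$. Hence $q\sum\Pi_i\le16\sqrt q$.

**Bidders with $o_i\le\sqrt q$.** Take $\alpha=\sqrt q\le1/2$, so that $z_i\le2\alpha$. Obtain $\beta$ from the equilibrium by exchanging the bids of types $1$ and $2$ of these bidders. This preserves all bid distributions, and type $2$ now bids $b_i$. Obtain $\beta'$ from $\beta$ by moving types $0$ and $2$ of these bidders to $z_i$.

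Consider $\langle V(\beta')-V(\beta),\beta'-\beta\rangle$. By (12) and $\bar P_i'(o_i)\ge0$, type $0$ of bidder $i$ contributes at most $7\alpha p_0y_i$. By (11) and (12), type $2$ contributes at most $q(1-\alpha)(2y_i/\alpha-\Pi_i)$. The total is nonnegative, so
$$q\sum\Pi_i\le\frac{7\alpha}{1-\alpha}+\frac{4q}\alpha\le18\sqrt q.$$
Adding the two groups proves the lemma. ∎

*Proof of Theorem 5.1.* Let $L=\lceil\log_{256}N\rceil$. For $0\le n\le L$, give each of the values $4^n$ and $2\cdot4^n$ probability $q_n=64^{-n}/(8N)$. Put the remaining mass, which exceeds $1/2$, on $0$.

Posting the price $1$ gives $\mathrm{OPT}\ge1-e^{-1/4}>0.2$. Also $\mathrm{SW}\le N\sum_n3\cdot4^nq_n\le0.4$. Thus $\mathrm{SW}\le2\,\mathrm{OPT}$.

Fix an equilibrium of a monotone pay-your-bid auction. Type $0$ pays nothing. By Lemma E.1, the revenue $R_n$ from type $4^n$ is at most $34\cdot2^{-n}/\sqrt{8N}$. Interim payments are nondecreasing in the value, so for $n<L$ the revenue from type $2\cdot4^n$ is at most $64R_{n+1}$. By individual rationality, the top type yields at most $2\cdot4^LNq_L\le N^{-1/2}$. The total revenue is therefore $O(N^{-1/2})=O(\mathrm{OPT}/\sqrt N)$. ∎
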